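# Eventually interior optimal plans: a short proof of a corrected Lipschitz theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maroto and Moran stated that, in a discounted dynamic program with Lipschitz data and a compact convex set of shocks, the value function and the late value iterates are Lipschitz near states whose optimal plans are eventually interior. We show by example that this is false as stated, and we give a short self-contained proof of a corrected theorem. Under their assumptions alone, the Lipschitz property holds in the endogenous variable. Their whole conclusion holds under either of two further conditions. The first is that the transition function be Lipschitz in total variation, which covers deterministic problems and i.i.d. shocks. The second is that the initial states lie in a compact set of eventually interior states which the optimal policy maps into its own interior. If this set is only invariant, the value function is still Lipschitz over the set itself.

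**Keywords:** Dynamic programming; nonconcavities; Lipschitz continuity; value iteration; interior choices.

## 1 Introduction

This paper re-examines the main theorem of Maroto and Moran [6, Theorem 8] on nonconcave stochastic dynamic programming. The theorem needs an additional hypothesis, and its corrected form has a short proof.

The classical regularity theory of the Bellman equation rests on concavity and interior optimal choices [1, 11]. Without concavity one can still propagate Lipschitz constants through the Bellman operator; see Hinderer [4] and, for finite horizons, Papi and Sbaraglia [9]. These constants stay bounded if discounting outweighs the expansion of the dynamics. Otherwise the value function may fail to be Lipschitz, as in the examples of Harder and Peitz [3] and Wang and Blanchet [12]. For envelope theorems without concavity, see [8, 10].

Maroto and Moran [5, 6] use interiority in place of a bound on the expansion of the constraints. Let $O_0$ be the set of endogenous states at which all optimal choices are interior, and let $O_k$ be the set of those from which all optimal choices lie in $O_{k-1}$. Their theorem asserts that the value function and all late value iterates are Lipschitz near compact subsets of $O_0\cup\dots\cup O_k$, jointly in the endogenous state and the shock.

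**This assertion is false, already for $k=0$** (Example 8). An interior choice absorbs a perturbation of the endogenous state. A perturbation of the shock can persist, however, and be amplified by constraints that bind later. The theorem therefore cannot be proved as stated. Under the standing assumptions of [6], we prove the following.

1. The assertion holds in the endogenous variable, with no further hypothesis (Corollary 4).
2. The whole assertion holds if the transition function is Lipschitz in total variation, or if the initial states lie in a compact trapping region contained in $O_0\cup\dots\cup O_k$ (Theorem 5).
3. On a compact invariant subset of $O_0\cup\dots\cup O_k$, the value function is jointly Lipschitz (Proposition 7).

The argument in [6] imports a theorem and two lemmas from [5], and then passes through nested finite covers. We use neither those results nor the covers. The simplification is to leave the effect of the shock on future returns unestimated, as a remainder term. This term vanishes when the two shocks coincide, and that is the only case the induction on $k$ needs. The interior and noninterior cases then follow from one argument by sequences (Lemma 3).

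The sets $O_k$, the induction on $k$ and the use of the stability of maximizers come from [6]. Keeping an interior choice fixed is the classical envelope device [1]. Replacing a choice by a nearby feasible one is standard in Lipschitz estimates [4, 9]. We know of no earlier correction or alternative proof of the theorem.

Statement numbers in [6] refer to the manuscript dated March 27, 2006. We have not compared it with the journal text, and we know the results of [5] only as recalled in that manuscript.

## 2 Preliminaries

### 2.1 *The optimization problem*

A state is a pair $s=(x,z)\in S=X\times Z$, where $x\in X\subset\mathbb R^n$ is endogenous and the shock $z\in Z\subset\mathbb R^m$ follows a Markov transition function $Q$. The next endogenous state $y$ is chosen from a nonempty compact set $\Gamma(s)\subset X$. This choice yields the return $R(x,y,z)$, and returns are discounted by $\beta\in(0,1)$.

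For $v$ in the space $BC_S$ of bounded continuous functions on $S$, put
$$
Pv(y,z)=\int v(y,\theta)\,Q(z,d\theta),\qquad
Tv(s)=\max_{y\in\Gamma(s)}\{R(x,y,z)+\beta Pv(y,z)\}.
$$
Let $G_v(s)$ be the set of maximizers.

### 2.2 *Assumptions*

Distances are Euclidean, $D_H$ is the Hausdorff distance, and $B(x,\varepsilon)$ is a closed ball of $X$. The interior and boundary of $\Gamma(s)$ are taken in $\mathbb R^n$. Put $\alpha=\|R\|_\infty/(1-\beta)$. We write $BL_A(\alpha,K)$ for the functions that are $K$-Lipschitz and bounded in absolute value by $\alpha$ on $A$.

A set $C$ is *$L$-convex* if some bilipschitz map $F$ sends it onto a convex set. For any such $F$ we put $\Lambda_C=K_FK_{F^{-1}}$, the product of the two Lipschitz constants.

The following assumptions, which are those of [6], hold throughout.

**Assumption I.** $X$ and $Z$ are closed.

**Assumption II.** $R$ is bounded and $K_R$-Lipschitz on $\{(x,y,z):y\in\Gamma(x,z)\}$.

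**Assumption III.** $D_H(\Gamma(s),\Gamma(s'))\le K_\Gamma|s-s'|$, and $D_H(\partial\Gamma(s),\partial\Gamma(s'))\to0$ as $s'\to s$.

**Assumption IV.** There is a constant $K_Q>0$ with $\beta K_Q<1$ such that, for all $f\in BL_Z(\alpha,1)$,
$$
\Big|\int f(\theta)\,Q(z,d\theta)-\int f(\theta)\,Q(z',d\theta)\Big|\le K_Q|z-z'|. \tag{1}
$$

**Assumption V.** The set $O_0$, defined in Section 3.1, is nonempty.

**Assumption VI.** $Z$ is compact and convex.

By scaling, (1) holds for $f\in BL_Z(\alpha,N)$ with $K_Q\max\{1,N\}$ in place of $K_Q$. We may assume $\alpha>0$, since otherwise all the functions in our theorem vanish. Lipschitz functions are dense in $C(Z)$, so $Q$ has the Feller property.

We use only the following standard facts [11, Chapter 9]. The operators $P$ and $T$ map $BC_S$ into itself. The operator $T$ is a $\beta$-contraction in the supremum norm and preserves the bound $\|v\|_\infty\le\alpha$. Its fixed point is the value function $V$, so $T^jw\to V$ uniformly for every $w\in BC_S$. The optimal policy correspondence is $G=G_V$.

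## 3 Lipschitz regularity of the value function

We begin with a comparison inequality. Its remainder term is
$$
\Delta_v(y;z,z')=Pv(y,z)-Pv(y,z'),
$$
which is zero when $z=z'$.

**Lemma 1.** *Let $v\in BC_S$, $s=(x,z)$, $s'=(x',z')$, $y\in G_v(s)$ and $y'\in\Gamma(s')$. Then*
$$
Tv(s)-Tv(s')\le K_R\big(|s-s'|+|y-y'|\big)+\beta\sup_{\theta\in Z}\,[v(y,\theta)-v(y',\theta)]+\beta\Delta_v(y;z,z'). \tag{2}
$$
*In particular, if $v$ is Lipschitz and $\|v\|_\infty\le\alpha$, then $Tv$ is Lipschitz.*

**Proof.** Since $y$ is optimal at $s$ and $y'$ is feasible at $s'$, the left side is at most
$$
R(x,y,z)-R(x',y',z')+\beta[Pv(y,z')-Pv(y',z')]+\beta\Delta_v(y;z,z').
$$
This gives (2). For the last assertion, choose $y'$ with $|y-y'|\le K_\Gamma|s-s'|$ and bound $\Delta_v$ by the scaled form of (1). ∎

The first half of the next lemma is the usual argument for the maximum theorem [2].

**Lemma 2.** *Let $u_i\to V$ uniformly in $BC_S$, let $s_i\to s$ and $s_i'\to s$, and let $y_i\in G_{u_i}(s_i)$. Along a subsequence, $y_i\to y\in G(s)$. If $y\in\operatorname{int}\Gamma(s)$, then $y_i\in\operatorname{int}\Gamma(s_i')$ for all large $i$ in this subsequence.*

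**Proof.** The distance from $y_i$ to the compact set $\Gamma(s)$ tends to zero, so a subsequence converges to some $y\in\Gamma(s)$. Write $s_i=(x_i,z_i)$ and pass to the limit in
$$
Tu_i(s_i)=R(x_i,y_i,z_i)+\beta Pu_i(y_i,z_i).
$$
Since $Tu_i\to V$ and $Pu_i\to PV$ uniformly, we get $y\in G(s)$.

If $y$ is interior, take an open ball $U\subset\mathbb R^n$ centered at $y$ and at positive distance from $\partial\Gamma(s)$. For large $i$, Assumption III shows that $U$ meets $\Gamma(s_i')$ and misses its boundary. Being connected, $U$ is contained in $\Gamma(s_i')$. It also contains $y_i$ for large $i$. ∎

### 3.1 *Eventually interior optimal plans*

Define
$$
\begin{aligned}
O_0&=\{x\in X: G(x,z)\subset\operatorname{int}\Gamma(x,z)\text{ for all }z\in Z\},\\
O_k&=\{x\in X: G(x,z)\subset O_{k-1}\text{ for all }z\in Z\},\qquad k\ge1.
\end{aligned}
$$
Put $E_k=O_0\cup\dots\cup O_k$ and $O_\omega=\bigcup_kO_k$, and let
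$$
L_0=K_R,\qquad L_k=K_R(1+K_\Gamma)+\beta K_\Gamma L_{k-1}.
$$

**Lemma 3.** *Let $w\in BC_S$ and $v_j=T^jw$. Let $D\subset E_k$ be compact, and let $W\supset G(D\times Z)$ be open in $X$. There are $\delta>0$ and $j_0\ge1$ with the following property. If $s=(x,z)$ and $s'=(x',z')$ are in $S$, and*
$$
j\ge j_0,\qquad \operatorname{dist}(x,D)\le\delta,\qquad |s-s'|\le\delta,\qquad y\in G_{v_{j-1}}(s),
$$
*then $y\in W$ and*
$$
v_j(s)-v_j(s')\le L_k|s-s'|+\beta\Delta_{v_{j-1}}(y;z,z'). \tag{3}
$$

**Proof.** We use induction on $k$. Suppose that the conclusion fails. For $\delta=1/i$ and $j_0=i$, choose a violation $j_i,s_i,s_i',y_i$, and put $u_i=v_{j_i-1}$. By compactness and Lemma 2 we may assume that
$$
s_i,\,s_i'\to s=(x,z)\in D\times Z,\qquad y_i\to y\in G(s).
$$
Then $y_i\in W$ for large $i$, so it is (3) that fails.

If $x\in O_0$, Lemma 2 gives $y_i\in\Gamma(s_i')$ for large $i$. Applying (2) with both choices equal to $y_i$ gives (3), since $K_R\le L_k$. This is a contradiction, and it settles the case $k=0$.

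If $x\notin O_0$, then $k\ge1$ and $y\in E_{k-1}$. Choose $y_i'\in\Gamma(s_i')$ with $|y_i-y_i'|\le K_\Gamma|s_i-s_i'|$. Apply the inductive hypothesis, with compact set $\{y\}$ and open set $X$, to the states $(y_i,\theta)$ and $(y_i',\theta)$. Their shocks coincide, so the remainder vanishes. For large $i$ we obtain
$$
u_i(y_i,\theta)-u_i(y_i',\theta)\le L_{k-1}|y_i-y_i'|\qquad\text{for all }\theta\in Z.
$$
Substituting this in (2) gives (3), again a contradiction. ∎

**Corollary 4.** *Let Assumptions I–VI hold, let $Y\subset E_k$ be compact, and let $w\in BC_S$. There are $\varepsilon>0$ and $j_0$ such that $V(\cdot,z)$ and $T^jw(\cdot,z)$, $j\ge j_0$, are $L_k$-Lipschitz on $B(x,\varepsilon)$ for all $x\in Y$ and $z\in Z$.*

**Proof.** Use Lemma 3 with $D=Y$, $W=X$ and $z=z'$, and take $\varepsilon=\delta/2$. Let $j\to\infty$ to obtain the assertion for $V$. ∎

To control the remainder we need one of the following conditions.

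**(A)** There is a constant $K_0$ such that (1) holds, with $K_0$ in place of $K_Q$, for every continuous $f$ with $\|f\|_\infty\le\alpha$. In other words, $Q$ is Lipschitz in total variation.

**(B)** There is a compact set $D$ with $Y\subset D\subset E_k$ such that $G(D\times Z)$ lies in the interior of $D$ relative to $X$.

Condition (A) holds with $K_0=0$ for deterministic problems and for i.i.d. shocks, the two cases occurring in the examples of [6]. Condition (B) places no further restriction on $Q$. Put
$$
M_k=L_k+N_k,\qquad
N_k=\begin{cases}L_k+\beta K_0&\text{under (A)},\\[2pt] (L_k+1)/(1-\beta K_Q)&\text{under (B)}.\end{cases}
$$
Theorem 8 of [6] is the next statement with unspecified constants $M_k$ and without the hypothesis "(A) or (B)".

**Theorem 5.** *Let Assumptions I–VI hold. Let $Y\subset E_k$ be compact, let $w\in BL_S(\alpha,M)$ for some $M$, and assume (A) or (B).*

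*i) There are $\varepsilon>0$ and $j_0$ such that $V$ and $T^jw$, $j\ge j_0$, belong to $BL_{B(x,\varepsilon)\times Z}(\alpha,M_k)$ for every $x\in Y$.*

*ii) If $Y$ is $L$-convex and $C=Y\times Z$, these functions belong to $BL_C(\alpha,\Lambda_CM_k)$.*

**Proof.** Under (A), apply Lemma 3 with $D=Y$ and $W=X$. Under (B), apply it with the given $D$ and with $W$ the interior of $D$ in $X$. Let $\lambda_j$ be the least common Lipschitz constant of the functions $v_j(x,\cdot)$ with $\operatorname{dist}(x,D)\le\delta$. It is finite by Lemma 1.

Take $x'=x$ in (3). Under (A), the term $\Delta_{v_{j-1}}(y;z,z')$ is at most $K_0|z-z'|$. Under (B), we have $y\in W\subset D$, so it is at most $K_Q(1+\lambda_{j-1})|z-z'|$. Cutting segments of $Z$ into pieces of length at most $\delta$, we get for $j\ge j_0$
$$
\lambda_j\le L_k+\beta K_0\quad\text{under (A)},\qquad
\lambda_j\le L_k+\beta K_Q(1+\lambda_{j-1})\quad\text{under (B)}. \tag{4}
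$$
In the second case,
$$
\limsup_j\lambda_j\le\frac{L_k+\beta K_Q}{1-\beta K_Q}<N_k.
$$
After increasing $j_0$, we therefore have $\lambda_j\le N_k$ for $j\ge j_0$ in both cases.

Put $\varepsilon=\delta/2$. For $x\in Y$ and $x',x''\in B(x,\varepsilon)$, inequality (3) with equal shocks and the bound on $\lambda_j$ give
$$
|v_j(x',z')-v_j(x'',z'')|\le L_k|x'-x''|+N_k|z'-z''|.
$$
Also $\|v_j\|_\infty\le\alpha$. Both bounds pass to $V$ as $j\to\infty$, which proves i).

For ii), note that $C$ is $L$-convex, as the product of an $L$-convex set and a convex set. Let $F$ be a bilipschitz map of $C$ onto a convex set, and let $v$ be one of the functions in i). Then $v\circ F^{-1}$ is locally $M_kK_{F^{-1}}$-Lipschitz on a convex set. By subdividing segments, it is globally Lipschitz with the same constant. Composing with $F$ proves ii). ∎

**Remark 6.** Each $O_k$ is open in $X$. Suppose that points $x_i\notin O_k$ converge to $x\in O_k$. Choose $z_i\in Z$ and $y_i\in G(x_i,z_i)$ with $y_i\notin\operatorname{int}\Gamma(x_i,z_i)$ if $k=0$, and $y_i\notin O_{k-1}$ if $k\ge1$. We may assume that $z_i$ converges. Lemma 2, with $u_i=V$ and $s_i=s_i'=(x_i,z_i)$, gives a contradiction; for $k\ge1$ this uses the openness of $O_{k-1}$, known by induction.

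Hence every compact subset of $O_\omega$ lies in some $E_k$. In particular, if $X$ is compact and $X=O_\omega$, then (B) holds with $D=X$ for some $k$. In this case, as under (A), the statement of [6] is true as it stands.

## 4 Invariant sets

The numerical analysis in [6] assumes that $G(Y\times Z)\subset Y$ (Assumption VII there). This is weaker than (B) with $D=Y$, and Example 8 shows that it does not imply i). It does imply the part of ii) that concerns $V$. The proof uses the Lipschitz envelope of McShane [7].

**Proposition 7.** *Let Assumptions I–VI hold, and let $Y\subset E_k$ be compact with $G(Y\times Z)\subset Y$. Then $V$ is Lipschitz on $C=Y\times Z$. If $Y$ is $L$-convex, then $V\in BL_C(\alpha,\Lambda_CM_k)$, with $M_k$ as under (B).*

**Proof.** Apply Lemma 3 with $w=V$, $D=Y$ and $W=X$, so that $v_j=V$ for all $j$. Put
$$
N=\max\Big\{1,\ \frac{2\alpha}{\delta},\ \frac{L_k}{1-\beta K_Q}\Big\},\qquad
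e=\sup_{x\in Y,\ z,z'\in Z}\{V(x,z)-V(x,z')-N|z-z'|\}.
$$
Thus $0\le e\le2\alpha$. For $y\in Y$, the function
$$
f(\theta)=\min_{\theta'\in Z}\{V(y,\theta')+N|\theta-\theta'|\}
$$
belongs to $BL_Z(\alpha,N)$ and satisfies $f\le V(y,\cdot)\le f+e$. Hence $\Delta_V(y;z,z')\le K_QN|z-z'|+e$.

For $x\in Y$ and $|z-z'|\le\delta$, invariance and (3) now give
$$
V(x,z)-V(x,z')\le(L_k+\beta K_QN)|z-z'|+\beta e\le N|z-z'|+\beta e.
$$
For $|z-z'|>\delta$, the left side is at most $2\alpha\le N|z-z'|$. So $e\le\beta e$, and therefore $e=0$.

The least common Lipschitz constant $\lambda$ of the functions $V(x,\cdot)$, $x\in Y$, is thus finite. As in (4), it satisfies $\lambda\le L_k+\beta K_Q(1+\lambda)$, so $\lambda\le N_k$. Together with (3) for equal shocks, this gives the Lipschitz bound $M_k$ for pairs in $C$ whose endogenous states are within $\delta$ of each other. All other pairs satisfy the bound $2\alpha/\delta$. The last assertion follows as in Theorem 5 ii). ∎

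## 5 A counterexample

Expansion at a rate that offsets discounting is a known source of non-Lipschitz values [3, 12]. Here a persistent shock carries this irregularity back to states at which all optimal choices are interior.

**Example 8.** Let $X=Z=[0,1]$ and $\beta=1/2$, and let $Q(z,\cdot)$ be the unit mass at $z$. Put
$$
\Gamma(x,z)=\big[\min\{2x+z,\,1-x\},\,1\big],\qquad R(x,y,z)=-\min\{y,\,|2x+y-2|\}.
$$
*Then Assumptions I–VI hold and $2/3\in O_0$, but $V$ is not Lipschitz on any cylinder $B(2/3,\varepsilon)\times Z$.*

**Proof.** Assumptions I–IV and VI are immediate, with $K_Q=1$. The shock never changes, so $V(x,z)$ is the maximum of $\sum_{t\ge0}2^{-t}R(\xi_t,\xi_{t+1},z)$ over feasible paths with $\xi_0=x$. Moreover $R\le0$, with equality exactly when $y=0$ or $y=2-2x$.

For every $z$ we have $\Gamma(2/3,z)=[1/3,1]$, and the only choice in this interval with zero return is $2/3$. Thus $V(2/3,z)=0$ and $G(2/3,z)=\{2/3\}$. This proves $2/3\in O_0$, and hence Assumption V.

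Consider the points
$$
a_p=\tfrac23+\tfrac13\big(-\tfrac12\big)^p\in[\tfrac12,1],\qquad p\ge0.
$$
They satisfy $a_0=1$, $2-2a_{p+1}=a_p$ and $a_p\to2/3$. When $z=0$, the only feasible choice with zero return is $2-2x$ for $x\in[1/2,1]$, and it is $0$ for $x=0$. So exactly one feasible path from $(a_p,0)$ has all returns equal to zero, namely
$$
a_p,\ a_{p-1},\ \dots,\ a_0,\ 0,\ 0,\ \dots \tag{5}
$$
In particular, $V(a_p,0)=0$.

Fix $p$, and let $(\xi_t^z)$ be an optimal path from $(a_p,z)$. As $z\to0$, continuity gives $V(a_p,z)\to0$, so each return along this path tends to zero. Every coordinatewise limit point of these paths is therefore feasible for $z=0$ and has zero returns, so it equals (5). By compactness of $[0,1]^{\mathbb N}$, it follows that $\xi^z_t\to0$ for each $t\ge p+1$.

Fix $r\ge1$. For all small $z>0$, the numbers $z,\xi^z_{p+1},\dots,\xi^z_{p+r+1}$ are at most $1/4$. In this range the constraint reads $y\ge2x+z$ and the return is $-y$. Hence
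$$
\xi^z_{p+i+1}\ge(2^i-1)z\ge2^{i-1}z,\qquad 1\le i\le r.
$$
Discarding the other returns, which are nonpositive, we obtain
$$
V(a_p,0)-V(a_p,z)\ge\sum_{i=1}^r2^{-(p+i)}\,2^{i-1}z=r\,2^{-p-1}z.
$$
Since $r$ is arbitrary, $V(a_p,\cdot)$ is not Lipschitz. Every ball $B(2/3,\varepsilon)$ contains some $a_p$. ∎

Thus part i) of [6, Theorem 8] fails for $Y=\{2/3\}$, although this set is invariant and its optimal plan is interior at every date. By Remark 6, $a_p\in O_0$ for large $p$, so part ii) fails for $Y=\{a_p\}$.

The set $C=\{a_p\}\times Z$ also contradicts the interior-case theorem as recalled in [6, Theorem 5], which supplies the base of the induction there. Interiority on $C$ gives no control of $V(y,\cdot)$ at the optimal successors $y$.

The example does not depend on taking boundaries in $\mathbb R$ rather than in $X$. One may enlarge $X$ to $[-1,2]$ and replace $x$ by its projection onto $[0,1]$ in both formulas. The two notions of boundary then agree, and $V$ is unchanged on $[0,1]\times Z$.

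## 6 Concluding remarks

Eventual interiority controls the dependence on the endogenous state, because two nearby plans can be merged at an interior choice. Two nearby shocks cannot be merged by any choice. Their effect must be controlled separately, either by the transition function, as in (A), or by confining future choices, as in (B). These conditions are sufficient, and we do not claim that they are necessary.

Under either condition, Theorem 5 supplies the Lipschitz estimates on which the numerical analysis of [6] relies. Under invariance alone, Proposition 7 supplies the estimate for $V$ on $Y\times Z$, but the estimates on neighboring cylinders can fail. We have not re-examined the discretization algorithm itself.
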